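# Kernelised Contextual Bandits and the Effective Dimension of the Optimal Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reward maximisation over a changing finite set of actions, when the expected reward is a function of the action's context that lies in a reproducing kernel Hilbert space (RKHS). Known regret bounds depend on the effective dimension of the contexts that the learner plays or could play, so a stream of diverse but useless actions ruins them. We ask whether it is enough to count the contexts of the *optimal* actions. We propose SupKernelLCB, a polynomial-time algorithm that discards uncertain actions instead of exploring them. Given a bound $\tilde d^*$ on the effective dimension of the optimal contexts, its regret over $T$ rounds is $\tilde O(\sqrt{m\tilde d^*T})$. Here $m$ measures the dimension of the action set of a single round and is at most the number of actions. The suboptimal contexts may vary arbitrarily between rounds. We prove a lower bound that matches up to logarithmic factors, and show that KernelUCB and SupKernelUCB can have linear regret with two actions and a single optimal context. A second, inefficient algorithm attains the same rate, with $m$ equal to the number of actions, when the contexts are chosen adaptively.

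## 1 Introduction

In many decision problems the good options resemble one another, while the bad ones are bad in many different ways. A news recommender may be offered a handful of items at each visit. The item that the reader prefers nearly always belongs to one of a few topics, but the other items range over the whole web. The recommender is not told which topics matter, and it observes a reward only for the item it shows.

Valko, Korda, Munos, Flaounas, and Cristianini (2013) model such problems as kernelised contextual bandits. Their algorithm SupKernelUCB has regret $\tilde O(\sqrt{\tilde dT})$, where $\tilde O$ hides logarithmic factors. A distinctive feature of their result is that the *effective dimension* $\tilde d$ is computed from data, namely from the contexts that the algorithm itself played. An algorithm that is attracted to novelty therefore inflates its own $\tilde d$. The same formula can be applied to the contexts that an omniscient player would have chosen. This gives a number $\tilde d^*$ that depends only on the problem, and it can equal one while $\tilde d$ is nearly $T$. Can the regret be bounded in terms of $\tilde d^*$?

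Our main contribution is a positive answer together with its exact price, up to logarithmic factors. The price is a factor $\sqrt m$, where $m$ measures the dimension of the contexts offered in *one* round. The dimension of all contexts offered over time need not appear. The guarantee holds simultaneously against every sequence of actions, each with its own effective dimension.

The answer requires a different algorithmic principle. Our algorithm keeps the layered structure of SupKernelUCB, but ranks actions by *lower* confidence bounds, and it explores at rates that do not respond to uncertainty. It may well discard the optimal action. We show that the total cost of doing so is controlled by the optimal contexts alone. Table 1 compares the guarantees.

Section 2 sets out the model, explains why upper confidence bounds fail, and reviews earlier work. Section 3 derives the algorithm. Section 4 gives the regret bound, the lower bounds, and the extension to adaptive contexts.

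| | **Regret** | **Contexts counted** | **Two actions, optimal contexts of rank one** |
|---|---|---|---|
| SupKernelUCB | $\sqrt{\tilde dT}$ | played | $T$ |
| SquareCB | $\sqrt{N\tilde dT}$ | played | $T^{3/4}$ |
| **SupKernelLCB**, this paper | $\sqrt{m\tilde d^*T}$ | optimal | $\sqrt T$ |

Table 1: Guarantees for $N$ actions and a reward function of unit norm, up to logarithmic factors. The last column is the worst-case guarantee after tuning, when the suboptimal contexts are arbitrary.

## 2 Background

### 2.1 Basic Model

There are $T\ge3$ rounds and $N\ge2$ actions, and we write $[n]=\{1,\dots,n\}$. In round $t$ the learner sees a *menu* of contexts $x_{1,t},\dots,x_{N,t}$, chooses $a_t\in[N]$, and receives a reward $r_t\in[-1,1]$. It can evaluate a kernel $k(x,x')=\phi(x)^\top\phi(x')$, where $\phi$ maps into a Hilbert space $\mathcal H$ and $\|\phi(x)\|\le1$. Put $\phi_{a,t}=\phi(x_{a,t})$. The expected reward of action $a$ is
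$$\mu_{a,t}=\phi_{a,t}^\top\theta^*\in[-1,1]$$
for an unknown $\theta^*\in\mathcal H$. Only finitely many vectors occur in a run, so we treat operators as matrices on their span.

Except in Section 4.2, the contexts and reward distributions are arbitrary but fixed before play, and rewards in different rounds are independent. This is the setting in which SupKernelUCB is analysed.

A *path* is a sequence $b=(b_1,\dots,b_T)\in[N]^T$. The regret against it is
$$R(b)=\sum_{t=1}^T(\mu_{b_t,t}-\mu_{a_t,t}).$$
A path $b^*$ is *optimal* if $b^*_t$ maximises $\mu_{a,t}$ for every $t$. The usual contextual regret is $R(b^*)$. It differs from the version with realised rewards by $O(\sqrt{T\ln(1/\delta)})$ with probability $1-\delta$.

### 2.2 The Effective Dimension of a Path

Let $K_b$ be the kernel matrix of $x_{b_1,1},\dots,x_{b_T,T}$, and let $\Lambda_j(b)$ be the sum of all but its $j$ largest eigenvalues. For a regularisation parameter $\gamma>0$, the definition of Valko et al. (2013) reads
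$$\tilde d(b)=\min\{j: j\gamma\ln T\ge\Lambda_j(b)\}.$$
Their $\tilde d$ is the value at the played path. Ours is $\tilde d^*=\tilde d(b^*)$.

It is convenient to work with the information gain $I_\lambda(b)=\ln\det(I+K_b/\lambda)$, which decreases with $\lambda$. Every eigenvalue of $K_b$ is at most $T$, and $\ln(1+z)\le z$. Hence for every $j$,
$$I_\lambda(b)\le j\ln(1+T/\lambda)+\Lambda_j(b)/\lambda. \tag{1}$$
In particular $I_\gamma(b)\le\tilde d(b)\,(\ln(1+T/\gamma)+\ln T)$.

We also use the elliptical potential inequality. If $V_i=\lambda I+\sum_{l<i}z_lz_l^\top$, then
$$\sum_{i=1}^n\min\{1,z_i^\top V_i^{-1}z_i\}\le2\sum_{i=1}^n\ln(1+z_i^\top V_i^{-1}z_i)=2\ln\det(V_{n+1}/\lambda). \tag{2}$$

### 2.3 UCB Algorithms and Suboptimal Contexts

KernelUCB maximises $\hat\mu+\eta\hat\sigma$, where $\hat\mu$ and $\hat\sigma$ are the prediction and width of kernel ridge regression and $\eta$ is an exploration parameter.

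SupKernelUCB keeps separate data at levels $s=1,2,\dots$ and visits the levels in order. If all remaining actions have $\eta\hat\sigma\le1/\sqrt T$, it maximises the upper confidence bound and stores nothing. Otherwise, if some action has $\eta\hat\sigma>2^{-s}$, it plays such an action and stores the observation at level $s$. Failing both, it discards the actions whose upper bound is more than $2^{1-s}$ below the best and moves to the next level.

**Proposition 1** *There is a noiseless instance with $N=2$, $\|\theta^*\|=1$ and a single optimal context on which, for all $\gamma,\eta>0$, KernelUCB has regret $T/2$ and SupKernelUCB has regret at least $(T-4\eta^2-1)/2$.*

**Proof.** Take orthonormal vectors $u_0,\dots,u_T$ and set $\phi_{1,t}=u_0/2$, $\phi_{2,t}=u_t$ and $\theta^*=u_0$. Let $\kappa=\eta/\sqrt\gamma$. Action 2 always has $\hat\mu=0$ and $\eta\hat\sigma=\kappa$. Until it is played, action 1 has $\hat\mu=0$ and $\eta\hat\sigma=\kappa/2$. So KernelUCB never plays action 1, and neither does SupKernelUCB if $\kappa\le1/\sqrt T$.

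Otherwise let $s$ be the first level with $\kappa>2^{-s}$. The earlier levels store and discard nothing, so every round ends at level $s$. If $s\ge2$, then $\kappa/2\le2^{-s}$ and action 1 is never eligible. If $s=1$, then after $n$ plays action 1 has $\hat\sigma^2\le1/n$, so it is played at most $4\eta^2+1$ times. ∎

### 2.4 Related Work

The layered construction is due to Auer (2002). It was developed for linear rewards by Chu, Li, Reyzin, and Schapire (2011) and Li, Wang, and Zhou (2019), and kernelised by Valko et al. (2013). These bounds, like those of Srinivas, Krause, Kakade, and Seeger (2010) and Abbasi-Yadkori, Pál, and Szepesvári (2011), involve the dimension or information gain of the played or available contexts. For a fixed action set, Ma and Scarlett (2026) prove a general lower bound in terms of the maximal information gain. This is consistent with our result, because a fixed action set is a single menu. Our improvement concerns changing menus.

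Abe and Long (1999) and Foster and Rakhlin (2020) explore with probabilities inversely proportional to estimated gaps. The resulting algorithm, SquareCB, has regret $\tilde O(\sqrt{N\tilde dT})$ with kernel ridge regression, and a guarantee of order $T^{3/4}$ when the dimension is unrestricted. Foster, Gentile, Mohri, and Zimmert (2020) replace $N$ by the dimension of the menus. Their bound is the closest to ours in form, but its other factor is the regret of a regression algorithm on all played contexts.

Other work exploits a subspace or manifold that contains *all* contexts, at least approximately (Lale, Azizzadenesheli, Anandkumar, & Hassibi, 2019; Reeve, Mellor, & Brown, 2018). The zooming bounds of Slivkins (2014) count nearly optimal contexts at fine scales, but still count all contexts at coarse scales. We know of no earlier bound in terms of the effective dimension of the optimal contexts.

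When the data come from a given behaviour policy, pessimism is known to yield bounds that involve only the uncertainty of the comparator (Y. Jin, Yang, & Wang, 2021; Gabbianelli, Neu, & Papini, 2023). We borrow that principle for a learner that must collect and pay for its own data. Our estimator is a sequential form of the robust inverse propensity estimator of Camilleri, Katz-Samuels, and Jamieson (2021), with the influence function of Catoni (2012).

For adaptively chosen contexts in dimension $d\ge N$, T. Jin (2026) shows that the minimax regret is $\tilde\Theta(N^{1/4}\sqrt{dT})$ when $T\ge d^2$. His algorithm runs EXP4-IX (Neu, 2015) over experts indexed by short lists of corrections, a device that goes back to Ben-David, Pál, and Shalev-Shwartz (2009). Section 4.2 uses the same architecture with different experts.

## 3 Kernelised LCB

The algorithm has three parts: a way to sample from a set of actions, a schedule of levels, and an estimator.

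**Designs.** For a distribution $\pi$ on the actions of round $t$, write $\Sigma_\pi=\sum_a\pi(a)\phi_{a,t}\phi_{a,t}^\top$. We fix a deterministic *design rule* that assigns to each nonempty subset $A$ of a menu a distribution $\pi$ on $A$. The *menu dimension* $m\ge1$ is any number for which the rule always satisfies
$$\phi_{a,t}\phi_{a,t}^\top\preceq m\Big(\Sigma_\pi+\frac\gamma TI\Big)\qquad\text{for all }a\in A. \tag{3}$$
The uniform distribution gives $m=N$.

For large menus the standard greedy rule does better. Starting from $U=\gamma I$, repeat $T$ times: choose $a\in A$ maximising $\phi_{a,t}^\top U^{-1}\phi_{a,t}$ and add $\phi_{a,t}\phi_{a,t}^\top$ to $U$. Return the empirical distribution of the choices. No action is played during this computation.

**Lemma 1** *Suppose that any $T$ contexts taken with repetition from a single menu have a kernel matrix $K$ with $\ln\det(I+K/\gamma)\le G$, where $1\le G\le T$. Then the greedy rule satisfies (3) with $m=2G$.*

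**Proof.** The maximum of $\phi_{a,t}^\top U^{-1}\phi_{a,t}$ over $A$ does not increase during the procedure. By the identity in (2), its final value $v$ satisfies $T\ln(1+v)\le G$, so $v\le2G/T$. Thus $\phi_{a,t}\phi_{a,t}^\top\preceq vU\preceq2G\,U/T$ for all $a\in A$. At the end, $U/T=\Sigma_\pi+\gamma I/T$. ∎

If every menu spans at most $M$ dimensions, these log-determinants are at most $M\ln(1+T/\gamma)$, whatever the value of $N$.

**Levels.** The algorithm takes an *exploration budget* $\rho\in[1,T/2]$ and a confidence parameter $\delta\in(0,1)$. It sets
$$S=\lceil\log_2(T/\rho)\rceil,\qquad p_s=2^{s-S-1},\qquad\iota=\ln(3NTS/\delta),\qquad\eta=2^S\iota.$$
Round $t$ passes through nested sets $[N]=A_t^1\supseteq A_t^2\supseteq\cdots$. At level $s$ it stops with probability $p_s$ and samples an action from a distribution $\pi_t^s$ on $A_t^s$. Let $\Psi^s$ be the set of rounds that *reach* level $s$, whether or not they stop there. Let $s_t\in[S+1]$ be the level at which round $t$ stops.

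**Estimator.** Write $\Sigma_t^s=\Sigma_{\pi_t^s}$. Level $s$ uses the matrix and widths
$$W_t^s=\gamma I+\sum_{\tau\in\Psi^s,\ \tau<t}\Big(\Sigma_\tau^s+\frac\gamma TI\Big),\qquad\sigma_{a,t}^s=\sqrt{\phi_{a,t}^\top(W_t^s)^{-1}\phi_{a,t}}. \tag{4}$$
This matrix accumulates the sampling distributions and not the sampled contexts. By (3), it grows in the direction of every surviving action, played or not. This is what will let us compare it with an unknown path.

With $\psi(z)=\operatorname{sign}(z)\ln(1+|z|+z^2/2)$, the prediction is
$$\hat\mu_{a,t}^s=\frac1{2^s\iota}\sum_{\tau<t:\ s_\tau=s}\psi\Big(2\eta\,r_\tau\,\phi_{a,t}^\top(W_t^s)^{-1}\phi_{a_\tau,\tau}\Big). \tag{5}$$

---

**Algorithm 1** SupKernelLCB

**Input:** $T,\gamma,\rho,\delta$, the kernel, and a design rule.

In each round $t$, set $A_t^1=[N]$ and $L_{a,t}^0=-1$ for all $a$. For $s=1,\dots,S$:

1. Add $t$ to $\Psi^s$. Let $g_t^s$ maximise $\sigma_{a,t}^s$ over $A_t^s$. Let $\pi_t^s$ be the equal mixture of the design of $A_t^s$ and the point mass at $g_t^s$.
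2. With probability $p_s$, play $a_t\sim\pi_t^s$, set $s_t=s$, and end the round.
3. Otherwise, for $a\in A_t^s$ set
$$L_{a,t}^s=\begin{cases}\max\{L_{a,t}^{s-1},\ \hat\mu_{a,t}^s-2^{-s}-\eta(\sigma_{a,t}^s)^2\}&\text{if }\sigma_{a,t}^s\le1,\\ L_{a,t}^{s-1}&\text{otherwise.}\end{cases}$$
4. Set $\bar L_t^s=\max_{a\in A_t^s}L_{a,t}^s$ and $A_t^{s+1}=\{a\in A_t^s: L_{a,t}^s\ge\bar L_t^s-2^{1-s}\}$.

If the round has not ended, play any $a_t\in A_t^{S+1}$ and set $s_t=S+1$. Ties are broken by a fixed rule.

---

Only similarities are needed. We can write $W_t^s=\gamma'I+F^\top F$, where $F$ has at most $NT$ rows, each a multiple of a past feature vector. Then
$$\phi^\top(W_t^s)^{-1}\phi'=\frac1{\gamma'}\Big[\phi^\top\phi'-(F\phi)^\top(FF^\top+\gamma'I)^{-1}F\phi'\Big].$$
With either design rule the running time is polynomial in $N$ and $T$.

## 4 Analysis

Let $\bar I=\max_bI_\gamma(b)$ be the largest information gain of any path.

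**Theorem 1** *With probability at least $1-\delta$, SupKernelLCB satisfies, for all paths $b$ simultaneously,*
$$R(b)\le16S\rho+16S\iota\,\frac T\rho\,\min\{m\,I_{m\gamma}(b),\ \bar I\}+7\|\theta^*\|\sqrt{S\gamma T\min\{m,\bar I\}}+4\iota.$$

**Remark 1** *Let $\|\theta^*\|\le1$ and $\gamma=1$. If $\tilde d^*\le d_0$ for a known $d_0\ge1$, then (1) and the choice $\rho=\min\{\sqrt{md_0T},T/2\}$ give $R(b^*)=\tilde O(\sqrt{md_0T})$. If no such bound is known, $\rho=\min\{\sqrt{mT},T/2\}$ gives $\tilde O((1+\tilde d^*)\sqrt{mT})$.*

**Remark 2** *The worst-case guarantee of SupKernelUCB is retained. For $\|\theta^*\|\le1$ and $\gamma=1$, a budget of order $\sqrt{T\bar I}$ gives regret $\tilde O(\sqrt{T\bar I})$.*

**Remark 3** *For every $b$ we have $R(b^*)=R(b)+\sum_t(\mu_{b_t^*,t}-\mu_{b_t,t})$. It therefore suffices that some nearly optimal path has small effective dimension. Exceptional rounds and near-ties do no harm.*

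The proof has four steps. The first controls the random error of the predictions. Write $W_t^s=\gamma_t^sI+\sum_{\tau\in\Psi^s,\tau<t}\Sigma_\tau^s$, where $\gamma\le\gamma_t^s\le2\gamma$, and define the bias
$$\beta_{a,t}^s=\gamma_t^s\,\phi_{a,t}^\top(W_t^s)^{-1}\theta^*.$$

**Lemma 2** *With probability at least $1-2\delta/3$, for all $s\in[S]$, $t\in\Psi^s$ and $a\in A_t^s$,*
$$|\hat\mu_{a,t}^s-\mu_{a,t}|\le2^{-s}+\eta(\sigma_{a,t}^s)^2+|\beta_{a,t}^s|.$$

**Proof.** For each level and round, draw in advance and independently a stopping coin, a seed for sampling the action, and a copy of that round's reward vector. A round that stops at level $s$ uses the copy belonging to level $s$. This does not change the law of the run.

Let $\mathcal F_s$ be generated by these variables for levels $1,\dots,s$ and all rounds. By induction on $s$, and on $t$ within a level, the objects $\Psi^s$, $A_t^s$, $W_t^s$ and $\pi_t^s$ are $\mathcal F_{s-1}$-measurable, while $\hat\mu_{a,t}^s$ and $L_{a,t}^s$ are $\mathcal F_s$-measurable.

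Condition on $\mathcal F_{s-1}$ and fix $t\in\Psi^s$ and $a\in A_t^s$. Abbreviate $W=W_t^s$, $\phi=\phi_{a,t}$ and $\sigma=\sigma_{a,t}^s$. The variables
$$Z_\tau=\frac{\mathbf 1\{s_\tau=s\}}{p_s}\,r_\tau\,\phi^\top W^{-1}\phi_{a_\tau,\tau},\qquad\tau\in\Psi^s,\ \tau<t,$$
are conditionally independent, and
$$\sum_\tau\mathbb EZ_\tau=\phi^\top W^{-1}\sum_\tau\Sigma_\tau^s\theta^*=\mu_{a,t}-\beta_{a,t}^s,$$
$$\sum_\tau\mathbb EZ_\tau^2\le\frac1{p_s}\phi^\top W^{-1}\Big(\sum_\tau\Sigma_\tau^s\Big)W^{-1}\phi\le\frac{\sigma^2}{p_s}.$$

Put $\alpha=2^s\iota$. Since $\alpha/p_s=2\eta$, equation (5) says that $\alpha\hat\mu_{a,t}^s=\sum_\tau\psi(\alpha Z_\tau)$. From $(1+z+z^2/2)(1-z+z^2/2)\ge1$ we get $e^{\pm\psi(z)}\le1\pm z+z^2/2$ for all real $z$. Therefore
$$\mathbb E\exp(\pm\alpha\hat\mu_{a,t}^s)\le\exp\Big(\pm\alpha(\mu_{a,t}-\beta_{a,t}^s)+\frac{\alpha^2\sigma^2}{2p_s}\Big).$$
By Markov's inequality, with probability at least $1-2e^{-\iota}$,
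$$|\hat\mu_{a,t}^s-\mu_{a,t}+\beta_{a,t}^s|\le\frac\iota\alpha+\frac{\alpha\sigma^2}{2p_s}=2^{-s}+\eta\sigma^2.$$
A union bound over at most $NTS$ triples completes the proof. ∎

The second step bounds the widths along an arbitrary path. It rests on the following consequence of (3) and (4). For $t\in\Psi^s$,
$$W_{t+1}^s-W_t^s\succeq\frac{\phi_{a,t}\phi_{a,t}^\top}{2m}\quad\text{for all }a\in A_t^s,\qquad W_{t+1}^s-W_t^s\succeq\frac{\phi_{g_t^s,t}\phi_{g_t^s,t}^\top}2. \tag{6}$$
For a path $b$, let $v_t^s(b)=\min\{1,(\sigma_{b_t,t}^s)^2\}$ if $t\in\Psi^s$ and $b_t\in A_t^s$. Let $v_t^s(b)=0$ otherwise.

**Lemma 3** *In every run, for all $s\in[S]$ and all paths $b$,*
$$\sum_tv_t^s(b)\le4m\,I_{m\gamma}(b),\qquad\sum_{t\in\Psi^s}\max_{a\in A_t^s}\min\{1,(\sigma_{a,t}^s)^2\}\le4\bar I.$$

**Proof.** Let $J=\{t\in\Psi^s:b_t\in A_t^s\}$ and $V_t=2m\gamma I+\sum_{\tau\in J,\tau<t}\phi_{b_\tau,\tau}\phi_{b_\tau,\tau}^\top$. By (6), $W_t^s\succeq V_t/(2m)$. So for $t\in J$,
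$$v_t^s(b)\le2m\min\{1,\phi_{b_t,t}^\top V_t^{-1}\phi_{b_t,t}\}.$$
Now apply (2). Adding the rounds outside $J$ can only increase the determinant, so the sum is at most $4mI_{2m\gamma}(b)\le4mI_{m\gamma}(b)$.

For the second claim, repeat the argument for a path that equals $g_t^s$ on $\Psi^s$. The second part of (6) allows us to replace $2m$ by $2$. ∎

The third step bounds the bias. We need this for *all* surviving actions, because a useless action might look good through bias alone. The usual bound $|\beta|\le\sqrt{2\gamma}\|\theta^*\|\sigma$ would bring back the dimension of the suboptimal contexts. We use instead a telescoping argument from online ridge regression (cf. Zhdanov & Kalnishkan, 2010).

For $t\in\Psi^s$, let $e_t^s$ be the largest $|\beta_{a,t}^s|$ over the actions $a\in A_t^s$ with $\sigma_{a,t}^s\le1$. Set $e_t^s=0$ if there is no such action or if $t\notin\Psi^s$. Put $e_t=\max_se_t^s$.

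**Lemma 4** *In every run, $\sum_te_t^2\le12S\gamma\|\theta^*\|^2\min\{m,\bar I\}$.*

**Proof.** Fix $s$ and let $P_t=\theta^{*\top}(W_t^s)^{-1}\theta^*$. This sequence is nonnegative and nonincreasing, and $P_1=\|\theta^*\|^2/\gamma$. For $t\in\Psi^s$ and $a\in A_t^s$, (6) and the Sherman–Morrison formula give
$$P_t-P_{t+1}\ge\frac{\big(\phi_{a,t}^\top(W_t^s)^{-1}\theta^*\big)^2}{2m+(\sigma_{a,t}^s)^2}.$$
Hence $(e_t^s)^2\le(2\gamma)^2\cdot3m\,(P_t-P_{t+1})$, and $\sum_t(e_t^s)^2\le12m\gamma\|\theta^*\|^2$.

Since $W_t^s\succeq\gamma_t^sI$, the Cauchy–Schwarz inequality also gives $(\beta_{a,t}^s)^2\le2\gamma\|\theta^*\|^2(\sigma_{a,t}^s)^2$. By Lemma 3, $\sum_t(e_t^s)^2\le8\gamma\|\theta^*\|^2\bar I$. Take the smaller of the two bounds and sum over $s$. ∎

The fourth step departs from the usual analysis of elimination, which shows that the optimal action always survives. Here the comparator may be discarded at any level. When that happens, another action has a lower bound that is better by a margin, and the margin cancels the coarseness of that level.

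**Lemma 5** *On the event of Lemma 2, for all paths $b$ and rounds $t$,*
$$\mu_{b_t,t}-\mu_{a_t,t}\le2^{3-s_t}+2e_t+2\eta\sum_{s=1}^Sv_t^s(b).$$

**Proof.** The claim is trivial if $s_t=1$, so let $n=s_t-1\ge1$. For $s\le n$ and $a\in A_t^s$ we have
$$\mu_{a,t}-e_t-2^{1-s}-2\eta\min\{1,(\sigma_{a,t}^s)^2\}\ \le\ L_{a,t}^s\ \le\ \mu_{a,t}+e_t. \tag{7}$$
For the upper bound, $L_{a,t}^s$ is either $-1$ or a value computed at a level where the width of $a$ was at most one, and Lemma 2 applies at that level. The lower bound follows from Lemma 2 if $\sigma_{a,t}^s\le1$. Otherwise it follows from $L_{a,t}^s\ge-1$ and $\eta\ge1$.

The maximiser of $L_{a,t}^s$ survives to the next level, and its lower bound cannot decrease. Thus $\bar L_t^1\le\dots\le\bar L_t^n$. Since $a_t\in A_t^{n+1}$, (7) gives
$$\mu_{a_t,t}\ge\bar L_t^n-2^{1-n}-e_t. \tag{8}$$

Let $s$ be the largest level in $[n]$ with $b_t\in A_t^s$. If $s=n$, then
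$$\bar L_t^n\ge L_{b_t,t}^n\ge\mu_{b_t,t}-e_t-2^{1-n}-2\eta v_t^n(b).$$
If $s<n$, then $b_t$ was discarded at level $s$, so
$$\bar L_t^n\ge\bar L_t^s>L_{b_t,t}^s+2^{1-s}\ge\mu_{b_t,t}-e_t-2\eta v_t^s(b).$$
In both cases the claim follows from (8), because $2^{2-n}=2^{3-s_t}$. ∎

**Proof of Theorem 1.** If $Y\in[0,1]$, then $\mathbb Ee^Y\le e^{2\mathbb EY}$. So for any adapted sequence $Y_t\in[0,1]$ and any $z>0$, with probability at least $1-e^{-z}$,
$$\sum_tY_t\le2\sum_t\mathbb E[Y_t\mid\text{past}]+z. \tag{9}$$
The levels $s_t$ are independent, and $\mathbb P(s_t=s)\le2^{s-S-1}$ for all $s\in[S+1]$. Hence $Y_t=2^{1-s_t}$ has mean at most $(S+1)2^{-S}\le2S\rho/T$. By (9), with probability at least $1-\delta/3$,
$$\sum_t2^{3-s_t}\le16S\rho+4\iota.$$

Now sum Lemma 5 over $t$. By Lemma 4 and the Cauchy–Schwarz inequality,
$$2\sum_te_t\le7\|\theta^*\|\sqrt{S\gamma T\min\{m,\bar I\}}.$$
By Lemma 3 and $\eta\le2\iota T/\rho$,
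$$2\eta\sum_s\sum_tv_t^s(b)\le16S\iota\,\frac T\rho\min\{mI_{m\gamma}(b),\bar I\}.$$
Neither of the two events that we used depends on $b$. ∎

### 4.1 Lower Bounds

The effective dimension combines a number $j$ of principal directions with the mass $\Lambda_j$ outside them. Theorem 1 is sharp in both parameters, and in the dimension of the menus.

Let $\mathcal C(M,j,\Lambda)$ be the class of instances, over all kernels, in which $\|\theta^*\|\le1$, every menu spans at most $M$ dimensions, and some optimal path has $\Lambda_j(b^*)\le\Lambda$.

**Theorem 2** *Let $2\le M\le N$, $j\ge1$, $Mj^2\le T$ and $0\le\Lambda\le T$. Put $D=Mj+\sqrt{M\Lambda}$. The minimax expected regret over $\mathcal C(M,j,\Lambda)$ is at least $\sqrt{DT}/46$ and at most $\tilde O(\sqrt{DT})$, where $\tilde O$ hides only powers of $\ln(NT)$.*

**Proof.** For the upper bound, take $\gamma=\max\{1,\sqrt{\Lambda/M}\}$, $\rho=\sqrt{DT}$, $\delta=1/T$ and the greedy design. We may assume that $\rho\le T/2$ and $M\ln(1+T)\le T$, since otherwise the bound $R(b^*)\le2T$ suffices. Lemma 1 gives $m=2M\ln(1+T)$. By (1),
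$$mI_{m\gamma}(b^*)\le mj\ln(1+T)+\Lambda/\gamma=\tilde O(D).$$
Also $m\gamma=\tilde O(D)$, so Theorem 1 gives the claim.

For the lower bound, we concatenate the hard instances of Auer, Cesa-Bianchi, Freund, and Schapire (2002), as in Abe and Long (1999) and Chu et al. (2011). If $\Lambda\le Mj^2$, set $n=j$ and $w=1$. Otherwise set $n=\lfloor\sqrt{\Lambda/M}\rfloor$ and $w=\sqrt{\Lambda/T}$. In both cases
$$Mn^2\le Tw^2,\qquad Mn\ge D/4.$$
Let $h=\lfloor T/n\rfloor$, so that $h\ge\max\{M,T/(2n)\}$, and let $\Delta=\frac14\sqrt{M/h}$.

Take orthonormal vectors $u_{i,a}$ for $i\in[n]$ and $a\in[M]$. Block $i$ lasts $h$ rounds and offers the feature vectors $wu_{i,1},\dots,wu_{i,M}$, with duplicates if $N>M$. Any remaining rounds offer only the zero vector. Draw $z_1,\dots,z_n$ independently and uniformly from $[M]$. Set $\theta^*=(\Delta/w)\sum_iu_{i,z_i}$, and let the rewards take values in $\{-1,1\}$.

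Then $\|\theta^*\|^2\le Mn^2/(8Tw^2)\le1$. In the first case $K_{b^*}$ has rank $j$, and in the second its trace is at most $\Lambda$. So the instance lies in the class.

Fix a block $i$ and the indices of the other blocks. Let $n_a$ count the plays of $wu_{i,a}$. Write $\mathbb E_a$ for expectation when $z_i=a$, and $\mathbb E_0$ for expectation when all means in block $i$ are zero. One play of the good action contributes $-\frac12\ln(1-\Delta^2)\le\Delta^2$ to the relative entropy between these laws. Pinsker's inequality gives
$$\mathbb E_an_a\le\mathbb E_0n_a+h\Delta\sqrt{\mathbb E_0n_a/2}.$$
Averaging over $a$ and using concavity,
$$\frac1M\sum_a\mathbb E_an_a\le\frac hM+h\Delta\sqrt{\frac h{2M}}\le\frac{3h}4.$$
Each block therefore contributes expected regret at least $h\Delta/4$. The total is at least $n\sqrt{Mh}/16\ge\sqrt{DT/8}/16\ge\sqrt{DT}/46$. ∎

When all contexts span few dimensions, noiseless rewards give regret that is bounded in $T$. This fails when only the optimal contexts do. The next argument, in the spirit of apple tasting (Helmbold, Littlestone, & Long, 2000), shows that the trade-off between $\rho$ and $mT/\rho$ in Theorem 1 is present even without noise.

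**Proposition 2** *Let $2\le M\le N$ and $M\le\rho\le T/6$. There is a noiseless instance in $\mathcal C(M,1,0)$ such that any algorithm with expected regret at most $\rho$ on it has expected regret $\Omega(MT/\rho)$ on some noiseless instance in $\mathcal C(M,2,0)$. In both instances all nonzero gaps are at least $1/3$.*

**Proof.** Use $n=\lceil6\rho/(M-1)\rceil\le T$ blocks of length $h=\lfloor T/n\rfloor$. Block $i$ offers $u_0,u_{i,1},\dots,u_{i,M-1}$, where all these vectors are orthonormal. Spare actions and rounds are filled with $u_0$.

Under $\theta^*=u_0/3$, the expected number of plays other than $u_0$ is at most $3\rho$. So some $u_{i,a}$ is ever played with probability at most $3\rho/(n(M-1))\le1/2$. Under $\theta^*=u_0/3+2u_{i,a}/3$, the run is the same until $u_{i,a}$ is played. The expected regret there is at least $h/6=\Omega(MT/\rho)$. ∎

### 4.2 Adaptive Contexts

Now let each menu depend arbitrarily on the past, including past rewards. We assume only that $r_t\in[-1,1]$ has conditional mean $\mu_{a_t,t}$. Lemma 2 no longer applies, but the conclusion of Theorem 1 survives with $m=N$.

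**Theorem 3** *Let $\gamma>0$, $\rho\in[1,T]$, $\delta\in(0,1)$ and $\iota'=\ln(6NT^4/\delta)$. There is an algorithm such that, for adaptively chosen contexts, with probability at least $1-\delta$ and for all paths $b$ simultaneously,*
$$R(b)\le8\rho+32\iota'\,\frac{NT}\rho\,\big(I_{N\gamma}(b)+1\big)+3\|\theta^*\|\sqrt{N\gamma T}.$$

Put $\lambda=N\gamma$, $\kappa=\rho/(NT)$ and $c=8\iota'/\kappa$. A *hint* is a tuple $(\tau,a,w,y)$ with $\tau,w\in[T]$, $a\in[N]$, and $y\in[-1,1]$ a multiple of $T^{-2}$. There are $H\le3NT^4$ hints. A *script* $\omega$ is a list of $|\omega|\le2T$ hints. We give it prior weight $q(\omega)=\frac12(2H)^{-|\omega|}$. These weights sum to at most one.

Each script defines a pessimistic expert. In round $t$ it uses its hints with $\tau<t$ to form
$$V_t=\lambda I+\sum w\,\phi_{a,\tau}\phi_{a,\tau}^\top,\qquad\hat\theta_t=V_t^{-1}\sum wy\,\phi_{a,\tau},\qquad v_{a,t}=\phi_{a,t}^\top V_t^{-1}\phi_{a,t}.$$
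Among the actions with $v_{a,t}\le1$, it recommends an action $\omega_t$ that maximises $\phi_{a,t}^\top\hat\theta_t-cv_{a,t}$. If there is no such action, it recommends action 1.

The learner runs EXP4-IX over the scripts. Let $Q_t$ be the distribution of $\omega_t$ when $\omega$ is drawn with probability proportional to $q(\omega)\exp(-\kappa\sum_{\tau<t}\hat l_{\omega_\tau,\tau})$. The learner plays $a_t\sim Q_t$ and sets
$$l_t=\frac{1-r_t}2,\qquad\hat l_{a,t}=\frac{l_t\mathbf 1\{a_t=a\}}{Q_t(a)+\kappa}.$$
The first lemma is the analysis of Neu (2015), which we repeat to allow for a prior.

**Lemma 6** *With probability at least $1-\delta$, every script satisfies*
$$\sum_t(\mu_{\omega_t,t}-\mu_{a_t,t})\le8\rho+\frac c2(|\omega|+3).$$

**Proof.** We have $\sum_aQ_t(a)\hat l_{a,t}=l_t-\kappa\hat l_{a_t,t}$ and $\sum_aQ_t(a)\hat l_{a,t}^2\le\hat l_{a_t,t}$. The exponential weights inequality for nonnegative losses therefore gives
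$$\sum_tl_t\le\sum_t\hat l_{\omega_t,t}+\frac{\ln(1/q(\omega))}\kappa+\frac32\sum_t\kappa\hat l_{a_t,t}.$$
Let $\bar l_{a,t}=(1-\mu_{a,t})/2$ and $z=\ln(3/\delta)$. Each of the following holds with probability at least $1-\delta/3$.

- For all $\omega$, $\sum_t(\hat l_{\omega_t,t}-\bar l_{\omega_t,t})\le(z+\ln(1/q(\omega)))/\kappa$. Indeed, $x/(1+x)\le\ln(1+x)$ gives $\kappa\hat l_{a_t,t}\le\ln(1+\kappa l_t/Q_t(a_t))$. So $e^{\kappa\hat l_{a,t}}$ has conditional mean at most $1+\kappa\bar l_{a,t}$ for each $a$. Apply Markov's inequality and a union bound weighted by $q$.
- $\sum_t\kappa\hat l_{a_t,t}\le2\kappa NT+z$, by (9).
- $\sum_t(\bar l_{a_t,t}-l_t)\le\kappa T/8+z/\kappa$, by Hoeffding's lemma.

Combining these and doubling bounds the sum in the lemma by $8\kappa NT+(4\ln(1/q(\omega))+8z)/\kappa$. Finally, $\ln(1/q(\omega))\le(|\omega|+1)\iota'$ and $z\le\iota'$. ∎

It remains to find a good script. An expert needs hints about the suboptimal actions that it overrates, and these may be very diverse. The penalty $cv_{a,t}$ is chosen to pay for exactly those hints. We select hints by online leverage score sampling (Cohen, Musco, & Pachocki, 2016).

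**Lemma 7** *For every sequence of menus and every path $b$, some script satisfies*
$$\sum_t(\mu_{b_t,t}-\mu_{\omega_t,t})+\frac c2|\omega|\le4cI_\lambda(b)+3\|\theta^*\|\sqrt{\lambda T}+c+2.$$

**Proof.** Hold the menus and $b$ fixed. We build a random script round by round and prove the inequality in expectation. In every hint, $y$ is the grid value nearest to the true mean.

If $v_{b_t,t}>1$, we add a hint for $b_t$ with weight $1$. Otherwise we make two trials, one for $a=b_t$ and one for $a=\omega_t$. The trial for $a$ adds a hint of weight $w_a=\min\{T,\lfloor1/v_{a,t}\rfloor\}$ with probability $1/w_a$, where $1/0=\infty$. These weights satisfy
$$w_av_{a,t}\le1,\qquad1/w_a\le2v_{a,t}+1/T. \tag{10}$$

*One round.* Index the hints available in round $t$ by $i$, with feature vectors $\phi_i$ and true means $\mu_i$. Then
$$\phi_{a,t}^\top\hat\theta_t-\mu_{a,t}=-\lambda\phi_{a,t}^\top V_t^{-1}\theta^*+\sum_iw_i(y_i-\mu_i)\,\phi_{a,t}^\top V_t^{-1}\phi_i.$$
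By the Cauchy–Schwarz inequality, the last sum has absolute value at most $\frac12T^{-2}(v_{a,t}\sum_iw_i)^{1/2}$. This is at most $1/T$ when $v_{a,t}\le1$.

Suppose that $v_{b_t,t}\le1$, and let $f_t$ be the larger value of $\lambda|\phi_{a,t}^\top V_t^{-1}\theta^*|$ for $a\in\{b_t,\omega_t\}$. The expert's rule gives
$$\mu_{b_t,t}-\mu_{\omega_t,t}\le c(v_{b_t,t}-v_{\omega_t,t})+2f_t+2/T.$$
By (10), the expected number of new hints is at most $2v_{b_t,t}+2v_{\omega_t,t}+2/T$. When we add $c/2$ times this number, the terms in $v_{\omega_t,t}$ cancel. So the conditional expected contribution of round $t$ to the left side of the lemma is at most
$$2c\min\{1,v_{b_t,t}\}+2f_t+(c+2)/T. \tag{11}$$
If $v_{b_t,t}>1$, set $f_t=0$. The contribution is then at most $2+c/2\le2c$, so (11) holds again.

*The variances.* Let $U_t\preceq V_t$ be formed like $V_t$, but without the hints from the trials for $\omega_t$. Let $w$ be the weight used for $b_t$ in round $t$. By (10), the conditional expected increase of $\ln\det U_t$ is at least
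$$\frac1w\ln(1+wv_{b_t,t})\ge\frac12\min\{1,v_{b_t,t}\}.$$
Moreover $\mathbb EU_{T+1}=\lambda I+\sum_t\phi_{b_t,t}\phi_{b_t,t}^\top$. Since $\ln\det$ is concave,
$$\mathbb E\sum_t\min\{1,v_{b_t,t}\}\le2I_\lambda(b).$$

*The biases.* Let $P_t=\theta^{*\top}V_t^{-1}\theta^*$. Adding a hint never increases $P_t$. So for either trial, the Sherman–Morrison formula and (10) give
$$\mathbb E[P_t-P_{t+1}\mid\text{past}]\ge\frac1{w_a}\cdot\frac{w_a(\phi_{a,t}^\top V_t^{-1}\theta^*)^2}{1+w_av_{a,t}}\ge\frac12(\phi_{a,t}^\top V_t^{-1}\theta^*)^2.$$
Hence $\mathbb E\sum_tf_t^2\le2\lambda^2P_1=2\lambda\|\theta^*\|^2$, and $2\,\mathbb E\sum_tf_t\le3\|\theta^*\|\sqrt{\lambda T}$.

Summing (11) over $t$ proves the lemma. ∎

**Proof of Theorem 3.** Lemma 6 holds for all scripts at once. We may therefore apply it to the script that Lemma 7 provides for the realised menus and the path $b$. Adding the two bounds gives
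$$R(b)\le8\rho+4cI_\lambda(b)+\tfrac52c+2+3\|\theta^*\|\sqrt{\lambda T}.$$
The result follows from $\frac52c+2\le4c$ and $4c=32\iota'NT/\rho$. ∎

### 4.3 Relationship with Earlier Bounds

For the linear kernel in dimension $d$, with $\|\theta^*\|\le1$, the known rates are $\tilde O(\sqrt{dT})$ for contexts fixed in advance and $\tilde O(N^{1/4}\sqrt{dT})$ for adaptive ones. Suppose that the optimal contexts lie in an unknown subspace of dimension $j$. Then Theorems 1 and 3 give $\tilde O(\sqrt{NjT})$ in both settings, for any $d$, finite or not. More generally, for $M=N$ the tuning in the proof of Theorem 2 turns Theorem 3 into $\tilde O(\sqrt{DT})$. Adaptive contexts thus cost a polynomial factor when regret is measured by the ambient dimension, but at most logarithmic factors when it is measured by $N$ and the optimal path.

For a non-linear example, take the isotropic Matérn kernel of smoothness $\nu$ on $\mathbb R^d$, with $\|\theta^*\|\le1$ and $N\le T$. Suppose that the optimal contexts lie in a $p$-dimensional unit cube of unknown position and orientation, and that the other contexts are arbitrary. Janz, Akhavan, and Tsybakov (2026, Corollary 7) show that the Matérn kernel matrix $K$ of any $T$ points in $[0,1]^p$ satisfies
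$$\ln\det(I+K/\lambda)\le C(T/\lambda)^{p/(2\nu+p)}\qquad\text{for all }\lambda>0.$$
The kernel depends only on distances, so this also bounds $I_\lambda(b^*)$. With $\gamma=(T/N)^{p/(2\nu+2p)}$ we get $I_{N\gamma}(b^*)\le C\gamma$. Taking $m=N$ and $\rho=\min\{\sqrt{N\gamma T},T/2\}$, Theorems 1 and 3 give
$$R(b^*)=\tilde O\Big(\sqrt{NT}\,(T/N)^{\frac p{4\nu+4p}}\Big).$$
This bound does not depend on $d$, even through its constants. For contexts in $[0,1]^d$, the exponents of $T$ in the guarantees of SupKernelUCB and SquareCB are $\frac12+\frac d{4\nu+2d}$ and $\frac12+\frac d{4\nu+4d}$. They tend to $1$ and $3/4$ as $d$ grows.

## 5 Conclusion

The regret in a kernelised contextual bandit can be bounded using only the effective dimension of the optimal contexts and the dimension of a single menu. The resulting rate is minimax optimal up to logarithmic factors. KernelUCB and SupKernelUCB cannot attain it under any tuning, while elimination by lower confidence bounds attains it in polynomial time from similarities alone.

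Two questions remain open. First, the rate $\sqrt{m\tilde d^*T}$ uses a known bound on $\tilde d^*$. Without one our guarantee is linear in $\tilde d^*$, and we do not know whether this loss is necessary. Second, our algorithm for adaptive contexts takes exponential time, and we do not know whether its rate can be attained efficiently.
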